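\documentclass[a4paper,12pt]{article}
\usepackage{natbib,enumerate,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{TU-games with utilities: the hereditary characterization sets of the prenucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
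We study characterization sets for the $\bu$-prenucleolus. Such a set is called hereditary if it describes a given nonempty level set of the $\bu$-excesses and reproduces the lexicographic center algorithm on each convex subset of it. We determine all hereditary sets of every game, $\bu$-balanced or not. The $\bu$-essential coalitions of a $\bu$-balanced game form one, but it can be exponentially larger than necessary. We construct hereditary sets of polynomial size for the classical and the percapita prenucleolus of matching games, also when the core is empty. For balanced partitioning games with basic coalitions of size at most $b$, and size-dependent utilities vanishing at zero, the worst-case size of a smallest hereditary set is $n^{\Theta(b^3)}$.
\end{abstract}

\section{Introduction}

The (pre)nucleolus \citep{Schmeidler1969} of an $n$-player game is defined through $2^n-2$ excesses, although $2n-2$ of them determine it \citep{RP1998}. A family of coalitions that determines it is called a characterization set \citep{GGZ1998}. Such a family helps in computations if it can be named before the solution is known.

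The classical result of this kind is by \citet{Huberman1980}: in a balanced game the essential coalitions suffice. \citet{SS2016} proved the same for the dually essential coalitions, and for the intersection of the two families when the grand coalition is vital. \citet{Solymosi2019} treated weighted excesses, including the percapita excess \citep{Grotte1970}.

\citet{DP2024} let every coalition evaluate its excess by its own utility function, which leads to the $\bu$-prenucleolus. Their main theorem says that the $\bu$-essential coalitions form a characterization set if the game is $\bu$-balanced. \citet{DP2025} added the dually-$\bu$-essential coalitions, and the intersection of the two families when the $\bu$-least-core is a proper subset of the $\bu$-core. To our knowledge these are the strongest results for general utilities.

These families can be very large. A non-balanced game becomes $\bu$-balanced after a shift of the excesses, but if it is superadditive, then \emph{every} non-trivial coalition becomes $\bu$-essential. Even in assignment games, exponentially many coalitions can be both $\bu$-essential and dually-$\bu$-essential (Section~\ref{sec:ex}).

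In this paper we find the limit of this approach. The families above do more than determine one point. They describe the $\bu$-core or the $\bu$-least-core, and they give the correct iterates of the lexicographic center algorithm from every convex subset of it. We call such families \emph{hereditary}. Our results are the following.

\begin{enumerate}[(1)]
\item For every game and every utility function, Theorem~\ref{th:main} gives a necessary and sufficient condition for a family to be hereditary. No balancedness is assumed. At each level above that of the $\bu$-least-core there is a unique smallest hereditary set. For affine utilities, the theorem determines the smallest size at the $\bu$-least-core up to an additive $2n-2$. The theorem of \citet{DP2024} follows, as do the dual and intersection theorems (Corollary~\ref{cor:DP}).

\item With all coalitions feasible and the classical excess, Theorem~\ref{th:R} extends Huberman's theorem to games with empty core. Essentiality is measured from a coalition that is tight on the least core, instead of from $\emptyset$. For weighted matching games this leaves $O(n^2)$ coalitions. For their percapita prenucleolus, $O(n^3)$ coalitions suffice, whether or not the core is empty (Theorem~\ref{th:pc}).

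\item Consider balanced games in which every coalition attains its worth by splitting into parts of size at most $b$, for a fixed $b$. One family of $O(n^{2b^2(b-1)})$ coalitions is hereditary for all size-dependent utilities vanishing at zero, and $O(n^{b(b-1)})$ coalitions suffice in the percapita case (Theorem~\ref{th:upper}). For $b\ge5$, no hereditary set can achieve exponents below $(b-1)^2(b-4)$ and $(b-1)(b-4)$, respectively, in the worst case (Theorem~\ref{th:lower}).
\end{enumerate}

All minimality statements refer to hereditary sets. A family tailored to the solution itself can be smaller.

Several ideas come from earlier work. Discarding a coalition because it is spanned by coalitions with at least as large an excess goes back to \citet{GGZ1998} and \citet{RP1998}. Testing this one direction at a time is in the spirit of \citet{KT2020}, and of the subspace-avoidance method of Ebert and Ellerbrock (see the account in \citealp{AC2026}). \citet{KPT2020} proved that the nucleolus of a weighted matching game is computable in polynomial time, using matchings that are tight on the whole least core. Theorem~\ref{th:R} carries this idea over to arbitrary games. For the nucleon of matching games, \citet{FKFH1998} gave compact linear programs that are rebuilt in every iteration; the family in Theorem~\ref{th:pc} is fixed after the first one.

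Section~\ref{sec:pre} collects notation. Section~\ref{sec:her} introduces hereditary sets, and Section~\ref{sec:main} characterizes them. Sections~\ref{sec:empty} and~\ref{sec:small} contain the explicit constructions. Section~\ref{sec:ex} compares them with the earlier families, and the last section concludes.

\section{Preliminaries}\label{sec:pre}

Let $N$ be a set of $n\ge2$ players, and let $\cA\subseteq\cP(N)$ be a set of feasible coalitions containing $\emptyset$ and $N$. We assume that the set $\cA^*=\cA\setminus\{\emptyset,N\}$ of non-trivial feasible coalitions is nonempty. A game is a function $v\colon\cA\to\R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$, $e(S,x)=v(S)-x(S)$ and $I^*(v)=\{x\in\R^N\colon x(N)=v(N)\}$. The characteristic vector of $S$ is $\chi_S$.

A \emph{utility function} is a family $\bu=(u_S)_{S\in\cA^*}$ of continuous, strictly increasing functions $\R\to\R$. \citet{DP2024} also require a common range, which we do not need. The $\bu$-excess of $S$ is
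\[
f_S(x)=u_S(e(S,x)).
\]
The classical excess has $u_S(t)=t$, and the percapita excess has $u_S(t)=t/|S|$. We call $\bu$ \emph{anonymous} if $u_S$ depends only on $|S|$. Since $f_S$ is a strictly decreasing function of $x(S)$, we have the following \emph{averaging property}: if $f_S\le t$ at finitely many points and $f_S<t$ at one of them, then $f_S<t$ at their average.

For $\cF\subseteq\cA^*$ and $X\subseteq I^*(v)$, let $N_\cF(X)$ be the set of points of $X$ at which the non-increasing rearrangement of $(f_S(x))_{S\in\cF}$ is lexicographically minimal over $X$. The $\bu$-prenucleolus is $N_{\cA^*}(I^*(v))$. The family $\cF$ is a \emph{characterization set} if $N_\cF(I^*(v))=N_{\cA^*}(I^*(v))$. Put
\begin{gather*}
X(\cF,t)=\{x\in I^*(v)\colon f_S(x)\le t\ \ \forall S\in\cF\},\\
\tau^*=\inf\{t\colon X(\cA^*,t)\ne\emptyset\}.
\end{gather*}
The $\bu$-core is $X(\cA^*,0)$, and $v$ is $\bu$-balanced exactly when it is nonempty \citep{DP2024}. If $\tau^*$ is finite, $X(\cA^*,\tau^*)$ is the $\bu$-least-core.

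A level $\tau\in\R$ is \emph{admissible} if $X(\cA^*,\tau)\neq\emptyset$. Every game has admissible levels. Given one, we use the notation
\begin{gather*}
C=X(\cA^*,\tau),\qquad D=\operatorname{span}(C-C),\qquad c=n-1-\dim D,\\
\cT=\{S\in\cA^*\colon f_S(x)=\tau\ \ \forall x\in C\}.
\end{gather*}
The set $C$ is closed and convex. The members of $\cT$ are called \emph{tight}. A family $\cB\subseteq\cT$ is a \emph{frame} if $d(N)=0$ and $d(S)\ge0$ for all $S\in\cB$ together imply $d\in D$.

\begin{lemma}\label{lem:geo}
There is a point $x^\circ\in C$ with $f_S(x^\circ)<\tau$ for all $S\in\cA^*\setminus\cT$. The family $\cT$ is a frame, every frame contains a frame with at most $2c$ members, and
\[
D=\{d\in\R^N\colon d(N)=0,\ d(S)=0\ \ \forall S\in\cT\}.
\]
Moreover, $\cT=\emptyset$ if and only if $\tau>\tau^*$.
\end{lemma}

\begin{proof}
The averaging property gives $x^\circ$. If $d(N)=0$ and $d(S)\ge0$ on $\cT$, then $x^\circ+\varepsilon d\in C$ for small $\varepsilon>0$, so $d\in D$. Hence $\cT$ is a frame. The formula for $D$ follows, because tight coalitions have constant payoff on $C$.

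By Farkas' lemma, $\cB\subseteq\cT$ is a frame exactly when the functionals $d\mapsto d(S)$, $S\in\cB$, positively span the dual of the $c$-dimensional space $\{d\colon d(N)=0\}/D$. By Steinitz's theorem, a positive spanning set of a $c$-dimensional space contains one with at most $2c$ elements \citep{Davis1954}.

Finally, both $\cT=\emptyset$ and $\tau>\tau^*$ say that all $\bu$-excesses are below $\tau$ at some preimputation.
\end{proof}

\section{Hereditary characterization sets}\label{sec:her}

We recall the lexicographic center algorithm \citep{MPS1979,MPT1992} for a family $\cF$ and a nonempty convex starting set $X_0\subseteq I^*(v)$. In step $k$, let $\cF_k$ consist of the members of $\cF$ whose payoff is not constant on $X_{k-1}$. If $\cF_k=\emptyset$, stop. Otherwise put
\[
t_k=\inf_{x\in X_{k-1}}\ \max_{S\in\cF_k}f_S(x),
\]
let $X_k$ be the set where the infimum is attained, and stop if $X_k=\emptyset$. The next lemma is standard; we prove it because $X_0$ need not be compact.

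\begin{lemma}\label{lem:alg}
The algorithm terminates, and its last set is $N_\cF(X_0)$.
\end{lemma}

\begin{proof}
Deleting the same entries from two vectors does not change the lexicographic order of their rearrangements. So only $\cF_k$ matters on $X_{k-1}$, and $N_\cF(X_{k-1})=X_{k-1}$ if $\cF_k=\emptyset$. If $X_k=\emptyset$, each point of $X_{k-1}$ is beaten by another, so $N_\cF(X_{k-1})=\emptyset$. Otherwise each point of $X_k$ beats each point of $X_{k-1}\setminus X_k$, so $N_\cF(X_{k-1})=N_\cF(X_k)$. The set $X_k$ is convex. By the averaging property some $S\in\cF_k$ has $f_S=t_k$ throughout $X_k$, hence $\dim X_k<\dim X_{k-1}$.
\end{proof}

\begin{definition}\label{def:her}
Let $\tau$ be admissible. A family $\cF\subseteq\cA^*$ is \emph{hereditary at level $\tau$} if $X(\cF,\tau)=C$ and, from every nonempty convex $X_0\subseteq C$, the algorithm produces the same sequence of values $t_k$ and sets $X_k$ for $\cF$ as for $\cA^*$.
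\end{definition}

\begin{lemma}\label{lem:char}
A hereditary family is a characterization set for the $\bu$-prenucleolus.
\end{lemma}

\begin{proof}
Both for $\cF$ and for $\cA^*$, each point of $C$ beats each preimputation outside $C$. With Lemma~\ref{lem:alg} this gives
\[
N_\cF(I^*(v))=N_\cF(C)=N_{\cA^*}(C)=N_{\cA^*}(I^*(v)).\qedhere
\]
\end{proof}

\section{The $\bu$-leading coalitions}\label{sec:main}

Fix an admissible level $\tau$. For $x\in C$ and $d\in D$ let
\[
\Phi_\cF(x,d)=\max\{f_S(x)\colon S\in\cF,\ d(S)\ne0\},
\]
with $\max\emptyset=-\infty$. Let $\cK(x,d)$ be the set of those $S\in\cA^*$ with $d(S)\neq0$ that attain $\Phi_{\cA^*}(x,d)$. These are the most dissatisfied coalitions among those affected by a move in direction $d$. None of them is tight.

\begin{definition}
A nonempty family $\cK$ is a \emph{$\bu$-leading class} if there are $d\in D$ and a nonempty relatively open set $O\subseteq C$ such that $\cK(x,d)=\cK$ for all $x\in O$.
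\end{definition}

\begin{lemma}\label{lem:dense}
Let $d\in D$ satisfy $d(S)\ne0$ for some $S\in\cA^*$. Then the points $x$ for which $\cK(x,d)$ is a $\bu$-leading class are dense in $C$. They include every point at which $\cK(x,d)$ is a singleton.
\end{lemma}

\begin{proof}
By continuity, $\cK(y,d)\subseteq\cK(x,d)$ for all $y\in C$ close to $x$. This proves the second claim. In a nonempty relatively open subset of $C$, choose $x$ with $|\cK(x,d)|$ minimal. Then the inclusion is an equality for all $y$ close to $x$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $v$ be any game, $\bu$ any utility function and $\tau$ an admissible level. For $\cF\subseteq\cA^*$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\cF$ is hereditary at level $\tau$.
\item $X(\cF,\tau)=C$, and for all $x\in C$, $d\in D$ and $S\in\cA^*$ with $d(S)\ne0$,
\begin{equation}\label{eq:dom}
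\text{some $T\in\cF$ satisfies $d(T)\ne0$ and $f_T(x)\ge f_S(x)$.}
\end{equation}
\item $\cF\cap\cT$ is a frame, and $\cF$ meets every $\bu$-leading class.
\end{enumerate}
Moreover:
\begin{enumerate}[(a)]
\item If $\tau>\tau^*$, there is a unique smallest hereditary set, and all its supersets are hereditary. It consists of the coalitions $S\in\cA^*$ such that, for some $x\in C$,
\begin{equation}\label{eq:span}
\chi_S\notin\operatorname{span}\big(\{\chi_N\}\cup\{\chi_T\colon T\in\cA^*\setminus\{S\},\ f_T(x)\ge f_S(x)\}\big).
\end{equation}
\item If every $u_S$ is real analytic, for instance affine, then the $\bu$-leading classes are pairwise disjoint. Every inclusion-minimal hereditary set consists of one member of each class and a frame with at most $2c$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{eq:dom} says that $\Phi_\cF=\Phi_{\cA^*}$ on $C\times D$.

(ii)$\Rightarrow$(i). Suppose that both runs of the algorithm have reached the same set $X_{k-1}\subseteq C$, and let $D'\subseteq D$ be its direction space. A real vector space is not a finite union of proper subspaces. Hence there is $d\in D'$ such that $d(S)\ne0$ exactly for the coalitions whose payoff is not constant on $X_{k-1}$. The objective functions of step $k$ are $\Phi_\cF(\cdot,d)$ and $\Phi_{\cA^*}(\cdot,d)$, which are equal. So either both runs stop, or they give the same $t_k$ and $X_k$.

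(i)$\Rightarrow$(iii). If $d(N)=0$ and $d(S)\ge0$ on $\cF\cap\cT$, then $x^\circ+\varepsilon d\in X(\cF,\tau)=C$ for small $\varepsilon>0$. Thus $d\in D$, and $\cF\cap\cT$ is a frame.

Let $\cK$ be a $\bu$-leading class with witnesses $d$ and $O$. The set $O$ contains a relative interior point $x$ of $C$, hence also a segment $X_0=[x,x+\varepsilon d]$ with $\varepsilon>0$. If $\cF\cap\cK=\emptyset$, then $\Phi_\cF(\cdot,d)<\Phi_{\cA^*}(\cdot,d)$ on $X_0$, and the right-hand side attains its minimum there. So the run for $\cF$ either stops too early or has a smaller $t_1$. This contradicts (i).

(iii)$\Rightarrow$(ii). Fix $d\in D$ with $d(S)\neq0$ for some $S\in\cA^*$. By Lemma~\ref{lem:dense}, the functions $\Phi_\cF(\cdot,d)$ and $\Phi_{\cA^*}(\cdot,d)$ agree on a dense subset of $C$. By continuity they agree on $C$, which proves \eqref{eq:dom}.

Now suppose that $y\in X(\cF,\tau)\setminus C$, and put $d=y-x^\circ$. Then $d(S)\ge0$ on the frame $\cF\cap\cT$, so $d\in D$. Let $z\ne y$ be the last point of $C$ on the segment from $x^\circ$ to $y$. Some $S$ with $d(S)\ne0$ has $f_S(z)=\tau$, for otherwise we could move further. By \eqref{eq:dom}, some $T\in\cF$ has $d(T)\ne0$ and $f_T(z)=\tau$. As $T$ is not tight, $f_T(x^\circ)<\tau$. Hence $f_T$ is strictly increasing along the segment, and $f_T(y)>\tau$. This is a contradiction, so $X(\cF,\tau)=C$.

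(a) By Lemma~\ref{lem:geo}, $D=\{d\colon d(N)=0\}$ and the empty family is a frame. Suppose that a $\bu$-leading class contains two coalitions $S\ne T$, say with $S\not\subseteq T$. Take $i\in S\setminus T$ and $j\in N\setminus S$. A small transfer from $j$ to $i$ strictly decreases $f_S$ and does not decrease $f_T$. So $f_S$ and $f_T$ cannot agree on a nonempty relatively open set, a contradiction. Hence all classes are singletons.

By Lemma~\ref{lem:dense}, $\{S\}$ is a class exactly when $\cK(x,d)=\{S\}$ for some $x$ and $d$. For a given $x$, such a $d$ exists exactly when \eqref{eq:span} holds. Now apply (iii).

(b) Let $\cK$ be a class with direction $d$, and let $S\in\cK$. For $T\in\cK$, the analytic functions $f_S$ and $f_T$ agree on a nonempty open subset of the affine hull of $C$, hence on the whole hull. Conversely, if $f_T=f_S$ on the hull, then $f_T$ varies in direction $d$, so $d(T)\neq0$ and $T\in\cK$. Thus $\cK$ is determined by any one of its members. The rest follows from (iii) and Lemma~\ref{lem:geo}.
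\end{proof}

\begin{remark}\label{rem:level}
A family that is hereditary at level $\tau$ is hereditary at every admissible $\tau'<\tau$. Indeed, \eqref{eq:dom} is inherited. Moreover, $D=\{d\colon d(N)=0\}$ because $\tau>\tau^*$, so \eqref{eq:dom} gives $\max_{S\in\cF}f_S=\max_{S\in\cA^*}f_S$ on $C$. Since $X(\cF,\tau')\subseteq C$, we get $X(\cF,\tau')=X(\cA^*,\tau')$. Lower bounds proved at level $\tau^*$ therefore hold at all levels.
\end{remark}

Next, we derive the earlier theorems. Let $\tau\le0$ be admissible. Call $S\in\cA^*$ \emph{$\bu$-inessential on $C$} if for every $x\in C$ there is a partition of $S$ into $T_1,\dots,T_r\in\cA^*$, $r\ge2$, with
\begin{equation}\label{eq:iness}
f_S(x)\le f_{T_1}(x)+\dots+f_{T_r}(x).
\end{equation}
Call $S$ \emph{dually-$\bu$-inessential on $C$} if the same holds with the requirement that $N\setminus T_1,\dots,N\setminus T_r$ partition $N\setminus S$ instead. Let $\cE$ and $\cE^{\rm d}$ be the families of coalitions that are not inessential in the first and in the second sense, respectively. For $\tau=0$, $\cE$ is the family of $\bu$-essential coalitions of \citet{DP2024}. The level $\tau=\tau^*$ gives the smaller variants based on the $\bu$-least-core.

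\begin{corollary}\label{cor:DP}
Let $\tau\le0$ be admissible. Then $\cE$ and $\cE^{\rm d}$ are hereditary at level $\tau$. If $\tau^*<0$, then $\cE\cap\cE^{\rm d}$ contains every inclusion-minimal hereditary set, and so it is hereditary.
\end{corollary}

\begin{proof}
For both kinds of decomposition, $d(S)=\sum_i d(T_i)$ whenever $d(N)=0$. All terms in \eqref{eq:iness} are non-positive, so $f_S(x)\le f_{T_i}(x)$ for each $i$. Hence, if $S\in\cK(x,d)$ is inessential, then some $T_i$ lies in $\cK(x,d)$ as well. It follows that a smallest member of $\cK(x,d)$ belongs to $\cE$, and a largest one to $\cE^{\rm d}$.

If $S$ is tight and inessential, then the $T_i$ belonging to $x^\circ$ are tight. By induction on $|S|$, or on $|N\setminus S|$ in the dual case, both $\cE\cap\cT$ and $\cE^{\rm d}\cap\cT$ are frames. So (iii) holds for both families.

Let $\tau^*<0$. If $\tau>\tau^*$, apply (a). If $\tau=\tau^*$, then \eqref{eq:iness} gives $f_S(x)<f_{T_i}(x)$ for each $i$. So a coalition that is inessential in either sense is not tight and lies in no $\cK(x,d)$. By (iii), it belongs to no inclusion-minimal hereditary set.
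\end{proof}

\section{Games with empty core}\label{sec:empty}

From now on $\cA=\cP(N)$. On the core of a balanced game, the coalition $\emptyset$ has maximal excess, and Huberman's definition decomposes a coalition starting from $\emptyset$. When the core is empty, we start from another coalition of maximal excess.

\begin{definition}
For $R\subseteq N$ put $v_R(U)=v(R\sd U)-v(R)$, where $\sd$ is the symmetric difference. A coalition $S\ne R$ is \emph{$R$-essential} if
$v_R(S\sd R)>\sum_i v_R(U_i)$
for every partition $(U_i)$ of $S\sd R$ into at least two parts. Let $\cE_R$ be the family of non-trivial $R$-essential coalitions.
\end{definition}

The families $\cE_\emptyset$ and $\cE_N$ consist of the essential and the dually essential coalitions. No payoff vector appears in the definition.

\begin{lemma}\label{lem:exch}
Let $y\in\R^N$ and $g(S)=v(S)-y(S)$.
\begin{enumerate}[(a)]
\item If $g(T)\le g(R)$ for all $R$-essential $T$, then $R$ maximizes $g$ on $\cP(N)$.
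\item If $R$ maximizes $g$, $d(N)=d(R)=0$ and $d(S)\ne0$, then some $T\in\cE_R$ has $d(T)\ne0$ and $g(T)\ge g(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\ne R$. Consider the partitions $(U_i)$ of $S\sd R$ with $\sum_iv_R(U_i)\ge v_R(S\sd R)$, including the one with a single part, and take one with the most parts. Each $T_i=R\sd U_i$ is $R$-essential, as otherwise $U_i$ could be split. Since $\chi_S-\chi_R=\sum_i(\chi_{T_i}-\chi_R)$, we have
\[
g(S)-g(R)\le\sum_i\big(g(T_i)-g(R)\big).
\]
This proves (a). In (b) we have $d(S)=\sum_id(T_i)$, so some $T_i$ has $d(T_i)\ne0$. This $T_i$ is non-trivial, and $g(T_i)\ge g(S)$ because all terms of the sum are non-positive.
\end{proof}

For the classical excess, the dual of the least core program has a basic optimal solution. It consists of a family $\cB\subseteq\cA^*$ with $|\cB|\le n$ and weights $\lambda_S>0$ such that
\begin{equation}\label{eq:dual}
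\sum_{S\in\cB}\lambda_S=1,\qquad\sum_{S\in\cB}\lambda_S\,e(S,x)=\tau^*\quad\forall x\in I^*(v).
\end{equation}
The bound on $|\cB|$ holds because the dual has $n+1$ equations and the multiplier of $x(N)=v(N)$ is nonzero.

\begin{theorem}\label{th:R}
Let $v$ have an empty core, and consider the classical excess. Let $\cB$ satisfy \eqref{eq:dual}, and let $R\in\cB$. Then $\cB\cup\cE_R$ is hereditary at level $\tau^*$. In particular, it is a characterization set for the prenucleolus.
\end{theorem}

\begin{proof}
Let $x\in X(\cB\cup\cE_R,\tau^*)$. By \eqref{eq:dual}, $e(R,x)=\tau^*$. The trivial coalitions have excess $0<\tau^*$. So Lemma~\ref{lem:exch}(a) shows that $R$ maximizes $e(\cdot,x)$. Hence $X(\cB\cup\cE_R,\tau^*)=C$, and $R$ is tight. Thus $d(R)=0$ for $d\in D$, and Lemma~\ref{lem:exch}(b) gives \eqref{eq:dom}. Apply Theorem~\ref{th:main}.
\end{proof}

In a \emph{matching game} there are $n\ge3$ players and weights $w_{ij}\ge0$ on the pairs, and $v(S)$ is the maximum weight of a matching within $S$.

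\begin{lemma}\label{lem:match}
In a matching game, $|S\sd R|\le2$ whenever $S$ is $R$-essential.
\end{lemma}

\begin{proof}
Let $|S\sd R|>2$, and take optimal matchings of $S$ and of $R$. In their union, viewed as a graph on $N$, all degrees are at most two, and the players of $S\sd R$ have degree at most one. So some component $Y$ meets $S\sd R$ in a set $U$ of one or two players. Put $U'=(S\sd R)\setminus U\neq\emptyset$. Exchanging the two matchings on $Y$ gives matchings within $R\sd U$ and $R\sd U'$, with total weight $v(R)+v(S)$. Hence $v_R(U)+v_R(U')\ge v_R(S\sd R)$.
\end{proof}

For matching games with empty core, Theorem~\ref{th:R} therefore leaves at most $2n+\binom n2$ coalitions. This gives a short route to a compact formulation like that of \citet{KPT2020}. For the percapita excess we use several coalitions $R$.

\begin{theorem}\label{th:pc}
For the percapita excess, every matching game has a hereditary set at level $\tau^*$ with $O(n^3)$ members. For rational weights it can be listed in polynomial time.
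\end{theorem}

\begin{proof}
Call singletons and pairs \emph{small}. Each $f_S(x)$ is a weighted average of the percapita excesses of the small coalitions in an optimal partition of $S$. So the small coalitions describe $X(\cA^*,t)$ for every $t$. Put $\sigma(S,x)=\tau^*|S|-e(S,x)$, which is non-negative for small $S$ and $x\in C$. Let $Z$ be the set of players whose payoff is not constant on $C$.

\emph{Step 1: $Z$ has a perfect matching $M_0$ consisting of tight pairs.} Apply duality to the program for $\tau^*$ with small coalitions only. It gives non-negative weights on tight small coalitions with $\sum_S\lambda_S\chi_S=\chi_N$. Choose $d\in D$ whose support is $Z$. A tight small coalition $S$ has $d(S)=0$. If it meets $Z$, it is therefore a pair with one positive and one negative coordinate of $d$. So the weights form a fractional perfect matching in a bipartite graph on $Z$, and this graph has a perfect matching.

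\emph{Step 2: for $x\in C$ and $s\ge0$, the function $g(S)=s|S|-\sigma(S,x)$ has a maximizer containing $Z$.} The number $g(S)$ is the maximum, over matchings $M$ within $S$, of
\[
s|S|-\sum_{T\in M}\sigma(T,x)-\sum_{i\in S\text{ unmatched}}\sigma(\{i\},x).
\]
Choose $(S,M)$ maximizing this expression and, subject to that, maximizing $|M\cap M_0|$. Suppose that $i\in Z\setminus S$. Then $i$ is an end of a path component of $M\sd M_0$; let $j$ be the other end. On this path, replace the pairs of $M$ by those of $M_0$. Replace $S$ by $S\cup\{i,j\}$ if the last pair of the path is in $M_0$, and by $(S\cup\{i\})\setminus\{j\}$ otherwise. The size of $S$ does not decrease, no new unmatched player appears, and the new pairs have $\sigma=0$. So the expression does not decrease, while $|M\cap M_0|$ increases. This is a contradiction.

\emph{Step 3: the family.} Every $R\supseteq Z$ has constant payoff on $C$. For $|Z|\le k\le n$, let $R_k$ have the largest excess on $C$ among the coalitions of size $k$ containing $Z$. Let $\cF$ consist of the small coalitions and of the non-trivial $T$ with $|T\sd R_k|\le2$ for some $k$. Then $|\cF|=O(n^3)$ and $X(\cF,\tau^*)=C$.

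Let $x\in C$, $d\in D$ and $d(S)\ne0$. Take $s=\tau^*-f_S(x)$ in Step~2, so that $g(T)=e(T,x)-f_S(x)|T|$. Some $R_k$ maximizes $g$, and $d(R_k)=0$. Lemmata~\ref{lem:exch}(b) and~\ref{lem:match} give $T\in\cF$ with $d(T)\ne0$ and $g(T)\ge g(S)=0$, that is, $f_T(x)\ge f_S(x)$. So Theorem~\ref{th:main} applies.

Finally, $\tau^*$, $Z$ and a point $x\in C$ are found by linear programs with $O(n^2)$ constraints. To find $R_k$, add $n-k$ new vertices, each joined to every $i\in N\setminus Z$ with weight $x_i$. Compute a heaviest matching that covers the new vertices. The players matched to them form $N\setminus R_k$.
\end{proof}

\section{Games with small essential coalitions}\label{sec:small}

Fix $b\ge2$, and let $n>b$. Call $v$ \emph{$b$-partitioning} if every $v(S)$ is the maximum of $\sum_{T\in\cQ}v(T)$ over the partitions $\cQ$ of $S$ into parts of size at most $b$ \citep[cf.][]{KW1982}. Such games are superadditive. Matching games, and in particular assignment games, are $2$-partitioning. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below depend only on $b$.

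\begin{theorem}\label{th:upper}
Let $v$ be a balanced $b$-partitioning game, and let $\Pi$ be an optimal partition of $N$ into parts of size at most $b$.
\begin{enumerate}[(a)]
\item There is a family of $O(n^{2b^2(b-1)})$ coalitions, depending only on $\Pi$ and $b$, that is hereditary at level $0$ for every anonymous $\bu$ with $u_S(0)=0$ for all $S$.
\item For the percapita excess, the non-trivial coalitions $S$ with $|S|\le b$ or $|N\setminus S|\le b(b-1)$ form a hereditary set at level $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $C$ is the core, which is described by the coalitions of size at most $b$. Our families contain these, so only \eqref{eq:dom} has to be checked. The members of $\Pi$, called \emph{blocks}, are tight, because their excesses on $C$ are non-positive and add up to zero.

Let $x\in C$, $d\in D$ and $d(S)\ne0$, and let $\cQ$ be an optimal partition of $S$ into parts of size at most $b$. Suppose that $U$ is the union of a subfamily $\cQ'\subseteq\cQ$, and that $S'$ is the union of $U$ and some blocks disjoint from $U$. Then superadditivity gives
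\begin{equation}\label{eq:fill}
d(S')=d(U),\qquad e(S',x)\ge\sum_{T\in\cQ'}e(T,x)\ge e(S,x).
\end{equation}

(b) We may assume that $|N\setminus S|>b(b-1)$. Take $U\in\cQ$ with $d(U)\ne0$, and add all blocks disjoint from $U$. The resulting $S'$ misses at most $b(b-1)$ players, so $|S'|>|S|$. It is non-trivial, since $d(S')\neq0$. As the excesses are non-positive, \eqref{eq:fill} gives $f_{S'}(x)\ge f_S(x)$.

(a) If $n<2b^4$, take all of $\cA^*$. Otherwise, let $\cF$ contain the non-trivial coalitions of size at most $b$ or at least $n-2b^2(b-1)$. In addition, for every $U\subseteq N$ with $|U|\le(2b-1)b$ and every $1\le k<n$, include one coalition of size $k$ that is the union of $U$ and blocks disjoint from $U$, if there is one. Since $(2b-1)b+1\le2b^2(b-1)$, the family has the stated size.

We may assume that $k=|S|<n-2b^2(b-1)$. Let $s$ be a most frequent block size. There are at least $n/b^2\ge2b^2$ blocks of size $s$. We use twice the fact that any $s$ integers have a nonempty subfamily whose sum is divisible by $s$.

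Choose an inclusion-minimal $\cQ'\subseteq\cQ$ whose union $U$ satisfies
\[
|U|\equiv k\pmod s,\qquad d(U)\ne0.
\]
It exists because $\cQ$ qualifies. Suppose that $|\cQ'|\ge2s$. Then $\cQ'$ has two disjoint nonempty subfamilies whose unions $U_1$ and $U_2$ have sizes divisible by $s$. By minimality,
\[
d(U)-d(U_1)=d(U)-d(U_2)=d(U)-d(U_1)-d(U_2)=0,
\]
whence $d(U)=0$, a contradiction. Therefore $|U|\le(2b-1)b$.

At most $|U|$ blocks meet $U$, so we can reserve $b$ blocks of size $s$ that are disjoint from $U$. From the other blocks disjoint from $U$, repeatedly remove a \emph{bundle} of at most $s$ blocks whose total size is divisible by $s$, until fewer than $s$ blocks remain. The number of players in the bundles and the reserve is at least
\[
n-b|U|-b(b-1)\ \ge\ n-|U|-2b^2(b-1)\ >\ k-|U|.
\]
Add bundles to $U$ until the next one would take the size above $k$, or none is left. The remaining deficit is a multiple of $s$ smaller than $sb$, so the reserve fills it exactly.

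Hence $\cF$ contains a coalition $S'$ for the pair $(U,k)$. By \eqref{eq:fill} and anonymity, $d(S')\ne0$ and $f_{S'}(x)\ge f_S(x)$.
\end{proof}

The necessity part of Theorem~\ref{th:main} shows that both exponents have the right order of growth in $b$.

\begin{theorem}\label{th:lower}
Let $b\ge5$. For each of the following statements there are balanced $b$-partitioning games with arbitrarily many players that satisfy it.
\begin{enumerate}[(a)]
\item For some anonymous linear utility function, every hereditary set has $\Omega(n^{(b-1)^2(b-4)})$ members.
\item For the percapita excess, every hereditary set has $\Omega(n^{(b-1)(b-4)})$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The game.} The players are divided into \emph{blocks} of size $b$, and are numbered $1,\dots,b$ within each block. Let $M\ge1$. A \emph{track} has layers $b-2,b-3,\dots,1$. Layer $b-2$ is a single block, the \emph{source}, and layer $1$ is a single block, the \emph{sink}. Each of the other $b-4$ layers consists of $M$ \emph{inner} blocks. A \emph{gadget} consists of $b-1$ tracks. We take $q$ disjoint gadgets, with $q=b-1$ in (a) and $q=1$ in (b). Then $n=qb(b-1)(2+(b-4)M)$.

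The \emph{basic} coalitions and their weights are as follows.
\begin{itemize}
\item Each block has weight $0$, and each singleton has weight $-n$.
\item The \emph{starter} of a gadget consists of player $b$ of each of its sources. It has size $b-1$ and weight $-1$.
\item Let $B$ be a block in layer $a+1$ and $B'$ a block in layer $a$ of the same track. The \emph{mover} with tail $B$ and head $B'$ consists of players $1,\dots,a+1$ of $B$ and players $a+2,\dots,b$ of $B'$. It has size $b$ and weight $-n^{-2}$.
\item The \emph{finisher} of a gadget consists of player $1$ of each of its sinks and player $2$ of its first sink. It has size $b$ and weight $-n^{-2}$.
\end{itemize}
Let $v(S)$ be the maximum weight of a partition of $S$ into basic coalitions. This game is $b$-partitioning. Unions of blocks have worth $0$, and all other coalitions have worth at most $-n^{-2}$. So the game is balanced. For the utilities considered, $\tau^*=0$, and at this level we may take $x^\circ=0$. The space $D$ consists of the vectors with sum zero on every block.

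\emph{Packings.} A \emph{packing} is a family of disjoint basic coalitions without singletons. Consider a packing in one gadget that contains the starter, $\nu$ movers and $\delta\in\{0,1\}$ finishers, and omits $p$ blocks. Movers with a common head intersect, and so do movers with a common tail. The sources and the heads of the movers are thus distinct omitted blocks, so $p\ge b-1+\nu$. The number of uncovered players is
\[
bp-(b-1)-b\nu-b\delta\ \ge\ h:=b^2-3b+1.
\]
Equality holds exactly when the finisher is used and every omitted block is a source or a head. In that case the sinks and the tails are omitted, so each of them can be traced back to a source along movers of the packing. As no two movers share a tail, the movers form exactly one path from source to sink in each track.

Conversely, each choice of such paths gives a packing with equality: take their movers, the starter, the finisher and all blocks off the paths. In an inner block of layer $a$ on a path, this packing leaves exactly player $a+1$ uncovered.

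Call a coalition \emph{complete} if it is the union of such packings, one in each gadget. There are $M^{q(b-1)(b-4)}$ complete coalitions, all of size $k=n-qh$. Their defining packings have a common weight $-\gamma$, where $q<\gamma<q+1/n<n$.

Let $d\in D$ equal $1$ at player $b$ and $-1$ at player $b-1$ of one fixed source, and $0$ elsewhere. Among the basic coalitions other than singletons, $d$ is nonzero only on one starter. So $d(S)=1$ for complete $S$. We claim that $\cK(0,d)$ is the family of complete coalitions.

\emph{Case (a).} Let $u_S(t)=n^{-3}t$ if $|S|=k$, and $u_S(t)=t$ otherwise. A packing with $j$ starters covers $-j$ players modulo $b$, while $k\equiv-(b-1)\pmod b$. Hence a packing that covers $k$ players uses all $b-1$ starters, and leaves exactly $h$ players uncovered in each gadget. So a coalition of size $k$ has worth $-\gamma$ if it is complete, and at most $-n$ otherwise. Consequently $f_S(0)=-\gamma n^{-3}>-n^{-2}$ for complete $S$, and $f_S(0)\le-n^{-2}$ for every other $S$ with $d(S)\ne0$.

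\emph{Case (b).} If $d(S)\ne0$, then every partition of $S$ into basic coalitions contains a singleton or the starter. So a complete $S$ has $v(S)=-\gamma$. Any other $S$ with $d(S)\neq0$ has either $v(S)\le-n$, or $v(S)\le-1$ and $|S|\le k-1$. In both cases $f_S(0)\le-1/(k-1)<-(1+1/n)/k<-\gamma/k$. This proves the claim.

\emph{The leading classes.} Fix a complete coalition $S_0$. In every inner block on its paths, say in layer $a\ge2$, let $z$ be $1$ at player $a+1$ and $-1$ at player $1$. Let $z=0$ elsewhere. Then $z\in D$. For complete $S$, the number $-z(S)$ counts the inner blocks common to the paths of $S$ and $S_0$. So $S_0$ is the unique complete coalition minimizing $z(S)$.

For small $\varepsilon>0$ we have $\varepsilon z\in C$ and $\cK(\varepsilon z,d)\subseteq\cK(0,d)$. Complete coalitions have equal sizes and worths, hence $\cK(\varepsilon z,d)=\{S_0\}$. By Lemma~\ref{lem:dense}, Theorem~\ref{th:main} and Remark~\ref{rem:level}, every hereditary set contains all complete coalitions. Since $M=\Omega(n)$, both bounds follow.
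\end{proof}

\section{Three examples}\label{sec:ex}

The first two examples show that the gain over $\cE\cap\cE^{\rm d}$ can be exponential, even when these families are defined on the $\bu$-least-core.

\begin{example}\label{ex:tri}
Let $v$ be superadditive with empty core, and let $\varepsilon^*>0$ be its classical least core value. \citet{DP2024} treat non-balanced games by taking $u_S(t)=t-\varepsilon^*$. For a partition of $S$ into $r\ge2$ parts,
\[
\sum_if_{T_i}(x)\le e(S,x)-r\varepsilon^*<f_S(x).
\]
So all $2^n-2$ non-trivial coalitions are $\bu$-essential.

In particular, take the matching game on $m$ disjoint triangles with unit weights, and let $\bar x=(1/3,\dots,1/3)$. The $3^m$ coalitions with exactly two players from each triangle have excess $m/3$ at $\bar x$, and all others have excess at most $(m-1)/3$. The average excess of these $3^m$ coalitions is $m/3$ at every preimputation. Hence $\varepsilon^*=m/3$, and they are exactly the tight coalitions. At $\bar x$ their $\bu$-excess is zero, while that of their non-trivial proper subsets and supersets is negative. So all of them lie in $\cE\cap\cE^{\rm d}$. Theorem~\ref{th:R} needs only $O(n^2)$ coalitions.
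\end{example}

\begin{example}
Take the assignment game on $m\ge2$ disjoint pairs with unit weights, and let $u_S(t)=t/(|S|(n-|S|))$. The point $\bar x=(1/2,\dots,1/2)$ is in the core, which is also the $\bu$-least-core. Let $S$ contain one player from each pair. For both kinds of decomposition in \eqref{eq:iness}, the excesses $e(T_i,\bar x)$ are negative and add up to $e(S,\bar x)=-m/2$. Also $|T_i|(n-|T_i|)<m^2=|S|(n-|S|)$. Hence \eqref{eq:iness} fails at $\bar x$, and $|\cE\cap\cE^{\rm d}|\ge2^m$. Theorem~\ref{th:upper} needs only $O(n^8)$ coalitions.
\end{example}

The last example shows that Theorem~\ref{th:upper}(a) fails without balancedness, and that Theorem~\ref{th:pc} does not extend to all anonymous utilities.

\begin{example}
Take the triangles of Example~\ref{ex:tri} with $m$ even. Let $u_S(t)=(2-1/m)t$ if $|S|=5m/2$, and $u_S(t)=t$ otherwise. For a set $J$ of $m/2$ triangles, let $\cK_J$ consist of the coalitions that miss one player from each triangle in $J$, and nobody else. At $\bar x$ these coalitions have $\bu$-excess $m/3-1/6$. Only the $3^m$ coalitions of Example~\ref{ex:tri} have a larger one, and all others have a smaller one.

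So $\tau^*=m/3$, the tight coalitions are as before, and $D$ consists of the vectors with sum zero that are constant on each triangle. Let $z\in D$ be $1$ on the triangles in $J$ and $-1$ on the others. Among the members of all the families $\cK_{J'}$, exactly those of $\cK_J$ minimize $z(S)$, and $z(S)\neq0$ for them. They also have identical $\bu$-excesses on $C$. Hence, for small $\varepsilon>0$, we have $\cK(x,z)=\cK_J$ for all $x\in C$ near $\bar x+\varepsilon z$. This gives $\binom m{m/2}$ disjoint $\bu$-leading classes, and every hereditary set must meet all of them.
\end{example}

\section{Conclusion}

We have described all hereditary characterization sets of the $\bu$-prenucleolus, for arbitrary games and utilities. They are the families that contain a frame and meet every $\bu$-leading class. The description contains the theorem of \citet{DP2024}. It also yields sets of polynomial size in cases where the $\bu$-essential coalitions are exponentially many, together with lower bounds valid for every hereditary set.

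Two questions remain open. Theorem~\ref{th:main} does not give an efficient way to list the $\bu$-leading classes of an arbitrary game. For anonymous utilities, the exponents in Theorems~\ref{th:upper} and~\ref{th:lower} differ asymptotically by a factor of two.

\end{document}
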